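# Stochastic Gradient Descent Ascent Has a Phase Transition in Weakly Concave PŁ Games

Claude

*Autonomous unpublished manuscript*

## Abstract

How nonconcave must the inner problem be before stochastic gradient descent ascent (SGDA) needs a timescale ratio of order $\kappa^2$? We locate the threshold exactly. Consider $\ell$-smooth games whose inner problem is $\mu$-PŁ and $\nu$-weakly concave, and let $\kappa=\ell/\mu$. For fixed $\nu/\mu$, the smallest ratio that guarantees convergence is $\Theta(\kappa)$ if $\nu<\mu$ and $\Theta(\kappa^2)$ if $\nu>\mu$. At $\nu=\mu$ it has neither order: it lies between $\kappa^{4/3}$ and $\kappa^{3/2}$. With unique inner maximizers and $\nu<\mu$, it equals $(2-o(1))\ell/(\mu-\nu)$. The sample complexity jumps at the same point. Under Moreau-envelope stationarity, it is $\Theta(\kappa^j(\ell\varepsilon^{-2}+\ell\sigma^2\varepsilon^{-4}))$, with $j=1$ below the threshold and $j=2$ above it.

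## 1 Introduction

A nonconvex-PŁ (NC-PŁ) game $\min_x\max_y f(x,y)$ replaces strong concavity in $y$ by a Polyak–Łojasiewicz inequality. The simplest method for such games is two-timescale SGDA, whose ascent steps are $\rho$ times longer than its descent steps. A ratio $\rho=\Theta(\kappa^2)$ suffices to find a stationary point of $\Phi(x)=\max_yf(x,y)$ (Yang et al., 2022). Ha (2026) recently proved it necessary, by trapping SGDA near a limit cycle.

The inner problem in that construction is only mildly nonconcave. Smoothness would allow curvature $\ell$, yet its Hessian is at most a fixed multiple of its PŁ constant. For strongly concave inner problems, in contrast, the known obstruction stops at $\rho=\kappa$ (Li et al., 2022). We therefore ask:

<p align="center"><i>How much inner nonconcavity does it take to force the ratio κ²?</i></p>

**Contributions.** We measure nonconcavity by the weak-concavity modulus $\nu$ and obtain three results.

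1. **Phase transition.** The necessary and sufficient ratio jumps from $\Theta(\kappa)$ to $\Theta(\kappa^2)$ exactly at $\nu=\mu$, where it has an intermediate order.
2. **Sharp constant.** With unique maximizers and $\nu<\mu$, every ratio above $2\ell/(\mu-\nu)$ works, and the constant $2$ is optimal.
3. **Tight complexity.** On each side of the transition, we prove matching upper and lower bounds on the sample complexity of SGDA.

Sections 2–4 give the background, the model, and the theorems. Sections 5 and 6 develop the lower and upper bounds. The appendices contain the proofs.

## 2 Related work

**NC-PŁ games** were analyzed by Nouiehed et al. (2019) and Yang et al. (2022). The latter obtained the stochastic term $\kappa^2\sigma^2\varepsilon^{-4}$ for Smoothed-AGDA. Mourrat (2026) showed that PŁ conditions permit periodic descent-ascent flows. Ha (2026) is the closest work. From it we borrow the idea of a rotation-invariant attracting cycle with an auxiliary inner variable, and we use its corridor lemma. That cycle has $\nu/\mu$ bounded by an unspecified constant, so reaching $\nu/\mu=1$ requires a different game.

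**Strongly concave games.** Lin et al. (2020) proved global convergence at ratio $\Theta(\kappa^2)$, and Li et al. (2022) showed that $\kappa$ is the threshold for local convergence. The double-loop method SAPD+ has stochastic term $\kappa\sigma^2\varepsilon^{-4}$ (Zhang et al., 2022). This is optimal among zero-respecting methods when bounded dual boxes are allowed (Zhou, 2026). We obtain that order with plain SGDA, without concavity or unique maximizers.

**Weak convexity.** For a single function, quadratic growth that dominates the weak-convexity modulus implies a restricted secant inequality (Liao et al., 2024). This fact is the starting point of our upper bounds. We also use the Moreau-envelope analysis of Davis and Drusvyatskiy (2019), a sign-modified version of the saddle envelope studied by Grimmer et al. (2023), and two tools from nonlinear semigroup theory: doubling the time variable (Bénilan, 1972) and the $1/t$ decay of gradients along gradient flows (Brezis, 1973).

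## 3 Problem setup

We consider $f:\mathbb R^{d_x}\times\mathbb R^{d_y}\to\mathbb R$, write $|\cdot|$ for the Euclidean norm, and set $\Phi^*=\inf\Phi$. The letters $c,C$ denote positive universal constants unless stated otherwise.

**Assumption 3.1 (Smoothness).** Each of $\nabla_xf$ and $\nabla_yf$ is $\ell$-Lipschitz in $x$ and in $y$.

**Assumption 3.2 (NC-PŁ).** The set $Y^\star(x)=\arg\max_yf(x,y)$ is nonempty, and $\frac12|\nabla_yf(x,y)|^2\ge\mu(\Phi(x)-f(x,y))$ for all $x,y$.

**Assumption 3.3 (Weak concavity).** The function $f(x,\cdot)-\frac\nu2|\cdot|^2$ is concave for all $x$. We write $\theta=\nu/\mu\ge0$.

Concave inner problems have $\theta=0$, and $\theta=\kappa$ imposes no restriction.

**Assumption 3.4 (Initialization).** Both $\Phi(x_0)-\Phi^*$ and $\Phi(x_0)-\inf_x\{f(x,y_0)+\ell|x-x_0|^2\}$ are at most $\Delta$.

**Assumption 3.5 (Oracle).** The estimators $G_x,G_y$ use fresh samples, are unbiased, and have variance at most $\sigma^2$.

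**Two-timescale SGDA.** For a ratio $\rho\ge1$ and predetermined steps $8/\ell\ge\eta_0\ge\eta_1\ge\cdots\ge0$,
$$x_{t+1}=x_t-\frac{\eta_t}\rho G_x(x_t,y_t),\qquad y_{t+1}=y_t+\eta_tG_y(x_t',y_t).$$
Here $x'_t=x_t$ (simultaneous) or $x_t'=x_{t+1}$ (alternating). All results hold for both orders. Constant steps above $8/\ell$ already fail on a strongly concave quadratic (Ha, 2026, Lemma 5.2).

**Minimax complexity.** Let $\hat x=\arg\min_p\{\Phi(p)+\ell|p-x|^2\}$, so that $\nabla\Phi(\hat x)=2\ell(x-\hat x)$ is the gradient of the Moreau envelope. Taking the supremum over instances that satisfy Assumptions 3.1–3.5, define
$$\mathcal R_T(\rho)=\inf_{(\eta_t)}\ \sup\ \frac1T\sum_{t<T}\mathbb E|\nabla\Phi(\hat x_t)|^2,\qquad N_\varepsilon=\min\{T:\inf_\rho\mathcal R_T(\rho)\le\varepsilon^2\}.$$
This output and Assumption 3.4 are those granted to Smoothed-AGDA in Ha (2026, Appendix E), where $\hat x$ is approximated at lower-order cost.

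A ratio is *convergent* if $\inf_T\mathcal R_T(\rho)=0$. The *critical ratio* $\rho^\star$ is the infimum of the convergent ratios. We write $\rho^\star_{\rm uni}$ when every $Y^\star(x)$ is required to be a singleton.

If $\nabla\Phi$ is $\ell_\Phi$-Lipschitz, then strong convexity of the proximal problem and the triangle inequality give
$$\tfrac12|\nabla\Phi(\hat x)|\le|\nabla\Phi(x)|\le\bigl(1+\tfrac{\ell_\Phi}{2\ell}\bigr)|\nabla\Phi(\hat x)|.\tag{3.1}$$
Since $\ell_\Phi\le(1+\kappa)\ell$, the critical ratios are unchanged if stationarity is measured at $x_t$ itself.

**Table 1: Ratios and complexities.** We fix $\theta$ and omit the factor $\ell\Delta$. A dagger marks bounds measured at $x_t$ rather than $\hat x_t$.

| Inner problem | Citation | Critical ratio | Complexity |
|---|---|---|---|
| PŁ | Ha (2026) | $\Theta(\kappa^2)$ | $\Theta(\kappa^2\varepsilon^{-2}+\kappa^4\sigma^2\varepsilon^{-4})^\dagger$ |
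| PŁ, Smoothed-AGDA | Yang et al. (2022) | – | $O(\kappa\varepsilon^{-2}+\kappa^2\sigma^2\varepsilon^{-4})$ |
| Strongly concave | Lin et al. (2020); Li et al. (2022) | $\Omega(\kappa)$, $O(\kappa^2)$ | $O(\kappa^2\varepsilon^{-2}+\kappa^3\sigma^2\varepsilon^{-4})^\dagger$ |
| **PŁ, $\theta<1$** | **This paper** | $\Theta(\kappa)$ | $\Theta(\kappa\varepsilon^{-2}+\kappa\sigma^2\varepsilon^{-4})$ |
| **PŁ, $\theta=1$** | **This paper** | $\Omega(\kappa^{4/3})$, $O(\kappa^{3/2})$ | – |
| **PŁ, $\theta>1$** | **This paper** | $\Theta(\kappa^2)$ | $\Theta(\kappa^2\varepsilon^{-2}+\kappa^2\sigma^2\varepsilon^{-4})$ |

## 4 Main results

**Theorem 4.1 (Phase transition at $\nu=\mu$).** *There are universal $c,C,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$ and all $\ell,\Delta>0$, $\sigma\ge0$,*
$$c\min\Bigl\{\frac{\kappa}{1-\theta},\kappa^{4/3}\Bigr\}\le\rho^\star\le C\min\Bigl\{\frac\kappa{1-\theta},\kappa^{3/2}\Bigr\}\qquad\text{if }0\le\theta\le1,$$
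$$c\min\{(\theta-1)^2,1\}\,\kappa^2\le\rho^\star\le C\kappa^2\qquad\text{if }\theta>1.$$
*Every ratio above the upper bound is convergent.*

Thus games with $\nu=0.99\mu$ need a ratio of order $\kappa$, while games with $\nu=1.01\mu$ need the same order as the whole NC-PŁ class.

**Theorem 4.2 (Sharp constant).** *For $\kappa\ge\kappa_0$ and $0\le\theta<1$,*
$$\frac{2\kappa}{1-\theta+C\kappa^{-1/3}}\le\rho^\star_{\rm uni}\le\frac{2\kappa}{1-\theta}=\frac{2\ell}{\mu-\nu}.$$

**Theorem 4.3 (Tight complexity).** *Fix $\theta\ne1$. For $\kappa\ge\kappa_0$ and $\varepsilon^2\le c\ell\Delta/\kappa^2$, up to factors depending only on $\theta$,*
$$N_\varepsilon\asymp\Bigl(\frac{\ell\Delta}{\varepsilon^2}+\frac{\ell\Delta\sigma^2}{\varepsilon^4}\Bigr)\times\begin{cases}\kappa,&\theta<1,\\ \kappa^2,&\theta>1.\end{cases}$$

**When is SGDA suboptimal?** For fixed $\theta<1$, SGDA matches the deterministic term in the Smoothed-AGDA bound and improves its stochastic term by a factor $\kappa$. For fixed $\theta>1$, its deterministic term is worse by a factor $\kappa$.

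## 5 The lower bounds

We normalize the game by setting $g(x,y)=f(x/\sqrt{\mu\rho},y/\sqrt\mu)$ and
$$\alpha=\kappa/\rho,\qquad\omega=\kappa/\sqrt\rho=\sqrt{\alpha\kappa}.$$
SGDA then takes equal steps $h_t=\mu\eta_t\le8/\kappa$ in both variables, with variances at most $\bar\sigma^2=\sigma^2/\mu$. The inner problem is $1$-PŁ and $\theta$-weakly concave. The $xx$, cross, and $yy$ smoothness constants are $\alpha$, $\omega$, and $\kappa$. We keep the symbols $\Phi,Y^\star,\hat x$. The proximal coefficient becomes $\alpha$, and the stationarity measure becomes $4\ell\alpha|x-\hat x|^2$.

The threshold has a simple explanation. Let $d$ be the distance from $y$ to the maximizers at a stationary point of $\Phi$. PŁ forces an inner gap of $d^2/2$, and nonconcavity can waste $\theta d^2/2$ of it. So ascent damps an oscillation at rate at least $(1-\theta)/2$, while outer nonconvexity excites it at rate up to $\alpha$. These rates balance at $\rho=2\kappa/(1-\theta)$. For $\theta>1$, no excitation is needed.

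### 5.1 A game with the least possible damping

Fix a small $\delta>0$ and numbers $\vartheta,\alpha_0\ge0$ with $\vartheta+2\alpha_0=1+20\delta$. Put
$$m=1+\delta,\quad M=8/\sqrt\delta,\quad\Omega=mM^2,\quad L=m+\vartheta,\quad Q=\frac{\vartheta+\alpha_0-\delta}{1-\alpha_0/\Omega},$$
$$k=\sqrt{2Q/m},\qquad r=m/\sqrt Q,\qquad\omega_0=\sqrt{(1+Q/\Omega)(\Omega^2+\alpha_0^2)}.$$
For $x,a,w\in\mathbb R^2$, let $y=(a,w)$ and $q=ka+Mw$. Define
$$g_{\rm cycle}(x,y)=\omega_0\langle x,a\rangle-\frac{\alpha_0}2|x|^2-\frac m2|a|^2-\Sigma(a)-\frac\delta2|q|^2-\psi\bigl(\beta(q)-\phi(a)\bigr).$$
With $[t]$ denoting the projection of $t$ onto $[0,1]$, the components are
$$\psi(u)=\int_0^u[t/\delta]\,dt,\qquad\beta(q)=|q|+\tfrac12(|q|-1)_+^2,$$
$$\phi(a)=\delta+L\int_0^{|a|}\min\{t,(4-t)_+\}\,dt,\qquad\Sigma(a)=\int_0^{|a|}t\,[t^2-r^2+\delta]\,dt.$$

The $\psi$ term is a steep wall around the valley $q=0$. On the wall, $\phi$ cancels the damping of $a$. The PŁ inequality survives because the gradient in $w$ is large there, but a rapidly rotating trajectory never reaches the valley. The term $\Sigma$ stabilizes its radius.

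**Lemma 5.1 (Admissibility).** *For $\delta$ below a universal $\delta_0$, the function $g_{\rm cycle}(x,\cdot)$ is $1$-PŁ, $\vartheta$-weakly concave, and $C\delta^{-2}$-smooth, and it has a unique maximizer. Moreover, $\Phi(0)=0$ and $\nabla\Phi(x)=\gamma(x)x$ with $\omega_0^2/3\le\gamma(x)\le\omega_0^2$.*

**Lemma 5.2 (A trap for SGDA).** *For $\delta\le\delta_0$, there is an initialization of norm at most $C$ from which SGDA on $g_{\rm cycle}$, with exact gradients and any steps $h_t\in[0,c\delta^3]$, satisfies $|x_t|\ge1/2$ for all $t$.*

### 5.2 From the cycle to the lower bounds

Fitting this game into the smoothness budgets gives the following.

**Proposition 5.3 (Failure at small ratios).** *Suppose that*
$$C_0\kappa^{-1/3}\le\delta\le\delta_0,\qquad\rho\le c_0\delta^2\kappa^2,\qquad\theta+2\kappa/\rho\ge1+20\delta,$$
*for suitable universal $c_0,C_0$. Then one deterministic instance with $d_x=2$, $d_y=4$, and unique maximizers has $|\nabla\Phi(\hat x_t)|^2\ge c\ell\Delta/\kappa^2$ for all $t$ and all steps in $[0,8/\ell]$.*

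The next lemma converts a large ratio into a large complexity.

**Lemma 5.4 (The cost of a ratio).** *Let $\theta\ge0$, $\kappa\ge3$, and $\varepsilon^2\le c\ell\Delta$. If $\mathcal R_T(\rho)\le\varepsilon^2$, then $T\ge c\rho\,\ell\Delta(\varepsilon^{-2}+\sigma^2\varepsilon^{-4})$.*

## 6 The upper bounds

When $\rho\ll\kappa^2$, the set $Y^\star(x)$ can move too fast for $y$ to follow. We compare $y$ with $Y^\star(\hat x)$ instead. For $z=(x,y)$ in normalized coordinates, define
$$R(z)^2=|x-\hat x|^2+\operatorname{dist}(y,Y^\star(\hat x))^2,\qquad V(z)=\Phi(\hat x)+\alpha R(z)^2.$$
Let $F=(\nabla_xg,-\nabla_yg)$. Here and in Appendices B and D, $z_t$ denotes the flow $\dot z=-F(z)$ and $z^k$ the SGDA iterates.

Call $U$ a *$(K,\tau)$-potential* if $U\ge\Phi^*$, $U(z^0)\le\Phi^*+2\Delta$, and, for all points $z,z'$ and all flow trajectories,
$$U(z')\le U(z)+K\bigl(R(z)|z'-z|+|z'-z|^2\bigr),\tag{6.1}$$
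$$U(z_t)\le U(z_0)-R(z_0)^2/K\qquad\text{for }t\in[\tau,\tau+1].\tag{6.2}$$

### 6.1 Potentials for the flow

**Lemma 6.1 (General maximizer sets).** *Let $\theta\le1$ and $\Lambda=\min\{(1-\theta)^{-1},1+\omega^2\}$. If $\alpha\Lambda\le c$, then $V$ is a $(C/\alpha,2/\alpha)$-potential.*

The proof finds a short interval on which $y$ is almost at rest, and shows that $x$ must be almost at rest there too. From then on, $x$ follows the gradient flow of $\Phi$.

**Lemma 6.2 (Unique maximizers).** *Suppose that maximizers are unique and $\alpha<\lambda<(1-\theta)/2$. Then*
$$U(z)=\max_s\min_p\Bigl\{g(p,s)+\frac\lambda2|x-p|^2+\frac\lambda2|y-s|^2\Bigr\}$$
*is a $(K,1)$-potential, where $K$ depends only on $\kappa,\alpha,\lambda,\theta$.*

### 6.2 From the flow to SGDA

The last two lemmas state their conclusions in the original coordinates.

**Lemma 6.3 (Discretization).** *Let $\theta\le1$ and $\alpha\le1/2$, and suppose that a $(K,\tau)$-potential exists. There are $c',C'>0$ depending only on $K,\tau$ such that every constant step $\eta\le c'/\ell$ gives*
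$$\frac1T\sum_{k<T}\mathbb E|\nabla\Phi(\hat x^k)|^2\le C'\Bigl(\frac{\kappa\Delta}{\eta T}+\ell\eta\sigma^2\Bigr).$$

**Lemma 6.4 (Large ratios).** *If $\theta\ge1$, $\rho\ge64\kappa^2$, and $\eta\le c/(\theta\ell)$, then the same average is at most $C\bigl(\rho\Delta/(\eta T)+\theta\ell\eta\sigma^2\bigr)$.*

## 7 Conclusion

The ratio $\kappa^2$ becomes necessary precisely when inner nonconcavity exceeds the PŁ constant. Below that level, unmodified SGDA converges with a ratio and a sample complexity linear in $\kappa$.

We have not determined the exponent at $\nu=\mu$ within $[4/3,3/2]$, or whether the constant $2$ persists without unique maximizers. Our lower bounds assume steps of at most $8/\ell$. The constant we obtain in Theorem 4.3 also grows exponentially in $1/(1-\theta)$ as $\theta\uparrow1$.

## References

- P. Bénilan. *Équations d'évolution dans un espace de Banach quelconque et applications.* Thesis, Orsay, 1972.
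- H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
- B. Grimmer, H. Lu, P. Worah, and V. Mirrokni. The landscape of the proximal point method for nonconvex–nonconcave minimax optimization. *Math. Program.*, 2023.
- J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026.
- H. Li, F. Farnia, S. Das, and A. Jadbabaie. On convergence of gradient descent ascent: A tight local analysis. *ICML*, 2022.
- F.-Y. Liao, L. Ding, and Y. Zheng. Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods. arXiv:2312.16775, 2024.
- T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.
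- J.-C. Mourrat. PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517, 2026.
- M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, and M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*, 2019.
- J. Yang, A. Orvieto, A. Lucchi, and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*, 2022.
- X. Zhang, N. S. Aybat, and M. Gürbüzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. *NeurIPS*, 2022.
- Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877, 2026.

## A Proofs of the main results

### A.1 Proof of Theorems 4.1 and 4.2

*Lower bounds.* For $\theta\le1$, take $\delta=C_0\kappa^{-1/3}$. If $C$ is large enough, every $\rho\le2\kappa/(1-\theta+C\kappa^{-1/3})$ satisfies the hypotheses of Proposition 5.3. This gives the lower bounds of both theorems for $\theta\le1$.

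For $\theta>1$, take $\delta=\min\{(\theta-1)/20,\delta_0\}$. If $\delta\ge C_0\kappa^{-1/3}$, the proposition excludes every $\rho\le c_0\delta^2\kappa^2$. Otherwise $(\theta-1)^2\kappa^2\le C\kappa^{4/3}$, and the instances for $\theta=1$ suffice.

*Upper bounds.* Let $\theta\le1$. We have $\alpha\Lambda=\min\{\kappa/((1-\theta)\rho),\ \kappa/\rho+\kappa^3/\rho^2\}$, which is small above the stated bound. Apply Lemmas 6.1 and 6.3, and let $T\to\infty$ with $\eta\propto T^{-1/2}$. For $\theta>1$, use Lemma 6.4 instead. For Theorem 4.2, the condition $\rho>2\kappa/(1-\theta)$ means $\alpha<(1-\theta)/2$, so Lemmas 6.2 and 6.3 apply. ∎

### A.2 Proof of Theorem 4.3

If $\theta<1$, choose $\rho=C\kappa/(1-\theta)$. Then $\alpha$ depends only on $\theta$, and so do the constants in Lemma 6.3. If $\theta>1$, choose $\rho=64\kappa^2$ and use Lemma 6.4. In both cases, the step $\eta=c_\theta\ell^{-1}\min\{1,\varepsilon^2/\sigma^2\}$ gives the upper bound.

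Conversely, at $T=N_\varepsilon$ some ratio has $\mathcal R_T(\rho)\le2\varepsilon^2$. This is below the error level in Proposition 5.3, so $\rho$ exceeds the lower bound of Theorem 4.1. Lemma 5.4 completes the proof. ∎

## B Preliminary lemmas

We work in normalized coordinates and write $\Gamma(x,y)=\Phi(x)-g(x,y)$. We use three standard facts, all established in Ha (2026, Lemma B.2 and its proof):

- $\nabla\Phi(p)=\nabla_xg(p,s)$ for every $s\in Y^\star(p)$.
- $\nabla\Phi$ is $(\alpha+\omega^2)$-Lipschitz.
- The ascent flow of $g(p,\cdot)$ converges to a point of $Y^\star(p)$, and each of its arcs is no longer than the decrease of $\sqrt{2\Gamma(p,\cdot)}$ along it.

The last fact, smoothness, and weak concavity give, respectively,
$$\Gamma(p,y)\ge\tfrac12\operatorname{dist}(y,Y^\star(p))^2,\tag{B.1}$$
$$|g(x,y)-g(p,y)-\langle\nabla_xg(p,y),x-p\rangle|\le\tfrac\alpha2|x-p|^2,\tag{B.2}$$
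$$\langle\nabla_yg(x,y),y-s\rangle\le g(x,y)-g(x,s)+\tfrac\theta2|y-s|^2.\tag{B.3}$$
Also, $\Phi$ is $\alpha$-weakly convex, being a supremum of such functions. Let $E(x)=\Phi(\hat x)+\alpha|x-\hat x|^2$, so that $E\le\Phi$. Let $d_H$ denote the Hausdorff distance.

**Lemma B.1.** *For all $z=(x,y)$ and all $p,p',s$,*
$$-\langle F(z),z-(p,s)\rangle\le-\langle\nabla_xg(p,s),x-p\rangle+\alpha|x-p|^2+g(p,y)-g(p,s)+\tfrac\theta2|y-s|^2,\tag{B.4}$$
$$\tfrac12d_H(Y^\star(p),Y^\star(p'))^2\le\langle\nabla\Phi(p')-\nabla\Phi(p),p'-p\rangle+\alpha|p'-p|^2.\tag{B.5}$$
*If $\alpha\le1/2$, then $R$ is $2$-Lipschitz, $V$ satisfies (6.1) with constant $C\alpha$, and $V(z^0)\le\Phi^*+2\Delta$.*

*Proof.* By (B.2) and (B.3), the left side of (B.4) is at most $g(p,y)-g(x,s)+\frac\alpha2|x-p|^2+\frac\theta2|y-s|^2$. Expanding $g(x,s)$ around $p$ proves (B.4).

For $s\in Y^\star(p)$, (B.1) and (B.2) give
$$\tfrac12\operatorname{dist}(s,Y^\star(p'))^2\le\Phi(p')-\Phi(p)-\langle\nabla\Phi(p),p'-p\rangle+\tfrac\alpha2|p'-p|^2.$$
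Weak convexity bounds this by the right side of (B.5), which is symmetric in $p,p'$.

At $p=\hat x$ and $p'=\hat x'$, that right side equals $\alpha|x'-x|^2-\alpha|(x'-\hat x')-(x-\hat x)|^2$. Hence $x-\hat x$ is $1$-Lipschitz and $Y^\star(\hat x)$ is $\sqrt{2\alpha}$-Lipschitz. Together with $E(x')\le\Phi(\hat x)+\alpha|x'-\hat x|^2$, this proves the regularity claims.

Finally, $E(x^0)\le\Phi(x^0)$ and Assumption 3.4 give $\Gamma(\hat x^0,y^0)\le\Delta$. By (B.1), $V(z^0)\le\Phi(x^0)+\Delta$. ∎

## C Proofs for the lower bounds

For small $\delta$, we have $1/2\le Q\le1.1$, $k\le2$, $0.9\le r\le1.5$, $L\le2.5$, and $\omega_0=\Omega+O(1)$.

### C.1 Proof of Lemma 5.1

*Weak concavity.* With $\psi^*$ the convex conjugate,
$$\psi(\beta-\phi)=\sup_{\lambda\in[0,1]}\{\lambda\beta-\lambda\phi-\psi^*(\lambda)\}.$$
Since $\beta$ is convex and $\nabla^2\phi\preceq LI$, adding $\frac L2|a|^2$ makes this function convex. Weak concavity follows because $\Sigma$ is convex and $L-m=\vartheta$.

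*Smoothness.* The $\psi$ term vanishes when $|q|\le\delta$, and $\|\nabla^2\beta\|\le1/\delta$ elsewhere. We have $\psi''\le1/\delta$, and $\psi''\neq0$ only where $\beta\le\sup\phi+\delta\le C$. There $|\nabla\beta|\le C$. The inner gradient is therefore $CM^2/\delta$-Lipschitz.

*Inner PŁ.* Let $J(a)=\frac m2|a|^2+\Sigma(a)-\omega_0\langle x,a\rangle$, which is $m$-strongly convex. The unique inner maximizer has $q=0$ and $a=a^\star:=\arg\min J$. Thus
$$\Gamma\le\frac{|\nabla J(a)|^2}{2m}+\frac\delta2|q|^2+\psi.$$
Put $\lambda=\psi'(\beta-\phi)$ and $\pi=\delta q+\lambda\nabla\beta(q)$. Then $|\pi|=\delta|q|+\lambda\max\{1,|q|\}$, and
$$-\nabla_ag=\nabla J+k\pi-\lambda\nabla\phi,\qquad-\nabla_wg=M\pi.$$
Since $|\nabla\phi|\le5$, we get $|\nabla J|\le|\nabla_ag|+7|\pi|$. We also have $\psi\le|\pi|^2$: if $\lambda<1$ then $\psi=\delta\lambda^2/2$, and if $\lambda=1$ then $\psi\le\beta\le\max\{1,|q|\}^2$. Using $(u+v)^2/m\le u^2+v^2/\delta$,
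$$\Gamma\le\frac12|\nabla_ag|^2+\Bigl(\frac{49}{2\delta}+\frac1{2\delta}+1\Bigr)|\pi|^2\le\frac12|\nabla_ag|^2+\frac12|\nabla_wg|^2.$$

*Outer objective.* We have $\nabla\Phi(x)=\omega_0a^\star-\alpha_0x$ and $(m+[|a^\star|^2-r^2+\delta])a^\star=\omega_0x$. The remaining claims follow. ∎

### C.2 Proof of Lemma 5.2

**The periodic orbit.** Identify $\mathbb R^2$ with $\mathbb C$ and set $W=Mw$. Consider the region where $|q|>1$, $\bigl||a|^2-r^2\bigr|<\delta$, and $\beta(q)-\phi(a)>\delta$. There the flow is
$$\dot x=\alpha_0x-\omega_0a,\qquad\dot a=\omega_0x+(\vartheta-\delta)a-mkq-(|a|^2-r^2)a,\qquad\dot W=-\Omega q,\tag{C.1}$$
with $q=ka+W$. Take
$$a=re^{i\Omega t},\qquad x=\frac{\omega_0a}{\alpha_0-i\Omega},\qquad W=-\frac{ka}{1+i}.$$
The first and third equations hold, and $mkq=Q(1+i)a$. The second equation becomes
$$i\Omega=(1+Q/\Omega)(\alpha_0+i\Omega)+\vartheta-\delta-Q(1+i),$$
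which holds by the definition of $Q$.

On this orbit, $|x|\ge r$ and $|q|^2=1+\delta$. Moreover, $L/2=\vartheta+\alpha_0-9.5\delta\le Q-8.5\delta$, so $Lr^2/2\le m^2(1-7\delta)\le1-5\delta$. Hence
$$\beta-\phi=1-\delta/2-Lr^2/2\ge4\delta.$$
So (C.1) is valid in a $c\delta$-neighborhood of the orbit in the coordinates $(x,a,W)$.

**Attraction.** The linear part of (C.1) is the real matrix
$$\Omega\begin{pmatrix}0&-1&0\\1&0&0\\0&-k&-1\end{pmatrix}+O(1).$$
By the computation above, $\pm i\Omega$ are exact eigenvalues. The trace shows that the third is $\lambda_3=-\Omega+O(1)$.

The leading matrix has simple eigenvalues, so the eigenvectors $v_+,v_-,v_3$ lie within $O(\delta)$ of its eigenvectors. Normalize $v_\pm$ to have $a$-component $1$, and take $v_3=(0,0,1)+O(\delta)$. Then
$$(0,1,0)=(\tfrac12+O(\delta))v_++(\tfrac12+O(\delta))v_-+O(1)v_3.$$

Write $(x,a,W)=Av_++Bv_-+uv_3$. Set $\varrho=|A|^2-r^2$, $\zeta=\zeta_1+i\zeta_2=\bar AB$, and $n=|(\varrho,\zeta,u)|$. Near the orbit, $n$ is comparable to the distance from it. For $n\le c\delta$, we have $|a|^2-r^2=\varrho+2\zeta_1+O(\delta n)$. Therefore
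$$\dot\varrho=-r^2(\varrho+2\zeta_1)+O(\delta n),\qquad\dot\zeta=-2i\Omega\zeta-\tfrac{r^2}2(\varrho+2\zeta_1)+O(\delta n),\qquad\dot u=\lambda_3u+O(n).$$
Define
$$\mathcal V=\varrho^2+4|\zeta|^2+|u|^2-\frac{r^2}\Omega(4\varrho\zeta_2+2\zeta_1\zeta_2)\asymp n^2.$$
Differentiating gives, for small $\delta$,
$$\dot{\mathcal V}=-2r^2\varrho^2-4r^2|\zeta|^2+2\lambda_3|u|^2+O(n|u|+\delta n^2)\le-c\mathcal V.$$

**Discrete steps.** Near the orbit, the field (C.1) and its derivative are $O(\Omega)$. A step of size $h$, in either update order, therefore differs from the time-$h$ flow by $O(h^2\Omega^2)$. Since $\sqrt{\mathcal V}$ is $C$-Lipschitz there, one step gives
$$\sqrt{\mathcal V^+}\le(1-ch)\sqrt{\mathcal V}+Ch^2\delta^{-2}.$$
For a small universal $c_1$, the set $\{\sqrt{\mathcal V}\le c_1\delta\}$ is thus invariant whenever $h\le c\delta^3$. Initialize on the orbit. ∎

### C.3 Proof of Proposition 5.3

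Take $\vartheta=\min\{\theta,1+20\delta\}$ and $\alpha_0=(1+20\delta-\vartheta)/2$. The hypotheses give $\alpha_0\le\alpha$, $\omega_0\le\omega$, $C\delta^{-2}\le\kappa$, and $8/\kappa\le c\delta^3$. So $g_{\rm cycle}$ satisfies Assumptions 3.1–3.3, and Lemma 5.2 applies.

By Lemma 5.1, $|x-\hat x|=\gamma(\hat x)|x|/(\gamma(\hat x)+2\alpha)$. The stationarity measure is therefore at least $c\ell\min\{\alpha,\omega_0^4/\alpha\}$ at every iterate. By (B.2), both quantities in Assumption 3.4 are at most $C\omega_0^2(1+1/\alpha)$.

The dilation $g\mapsto\lambda^2g(\cdot/\lambda)$ preserves Assumptions 3.1–3.3 and multiplies these quantities by $\lambda^2$. Choose $\lambda$ to meet the budget $\Delta$. Since $1\le\omega_0^2\le\alpha\kappa$ and $\alpha\le\kappa$, the measure becomes at least
$$c\ell\Delta\,\frac{\min\{\alpha/\omega_0^2,\ \omega_0^2/\alpha\}}{1+1/\alpha}\ge\frac{c\ell\Delta}{2\kappa^2}.\qquad∎$$

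### C.4 Proof of Lemma 5.4

We use the original coordinates. Fix a schedule with worst-case error at most $2\varepsilon^2$, and let $n=\lfloor T/2\rfloor$. Both instances below are $\mu$-strongly concave and have $\ell$-smooth $\Phi$. By (3.1), it suffices to bound $|\Phi'(x_t)|$ from below.

*Small steps.* Lemma 5.3 of Ha (2026) supplies an $\ell$-smooth scalar function with initial gap $\Delta$ and the following property. Gradient descent with steps $\eta_t/\rho$ has squared derivative at least $c\min\{\ell\Delta,\rho\Delta/\sum_{j=n}^{T-2}\eta_j\}$ at all times $n\le t<T$. Adding $-\mu y^2/2$, with $y_0=0$, makes it admissible. Hence $T\eta_n\ge c\rho\Delta/\varepsilon^2$.

*Large steps.* Suppose $\sigma>0$, and define $b$ by $\mu b^2=\min\{\Delta,\eta_n\sigma^2/4\}$. Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ near the origin and vanishes outside the unit disc. For a small universal $c_2$, let
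$$f(x,y)=-\mu|y|^2+c_2\mu b^2\sin(\sqrt\kappa\,x/b)\,\chi(y/b).$$
This game is $\ell$-smooth and $\mu$-strongly concave, with maximizer $y=0$. Thus $\Phi'(0)^2=c_2^2\ell\mu b^2$. The initialization $x_0=0$, $|y_0|=b$ satisfies Assumption 3.4.

Let the inner oracle add a vector of length $\sigma$, orthogonal to $y$, with a random sign. If $t\le n$ and $|y_t|\ge b$, then $x_{t+1}=x_t$ and
$$|y_{t+1}|^2=(1-2\mu\eta_t)^2|y_t|^2+\eta_t^2\sigma^2\ge b^2.$$
So $x_t=0$ for all $t\le n$, which forces $\eta_n\le C\varepsilon^2/(\ell\sigma^2)$. Combine this and $\eta_n\le8/\ell$ with the small-step bound. ∎

## D Proofs for the upper bounds

### D.1 Proof of Lemma 6.1

By Lemma B.1, it suffices to prove
$$V(z_\tau)\le V(z_0)-\frac\alpha{10}R(z_0)^2\qquad\text{for all }\tau\in[2/\alpha,3/\alpha].$$
If $R(z_0)=0$, then $z_0$ is an equilibrium. Otherwise, dilate so that $R(z_0)=1$. Put $\varsigma=\sqrt{\alpha\Lambda}$, and note that $\alpha\le\varsigma^2$. Below, $o(1)$ denotes a quantity bounded by a universal function of $\varsigma$ that tends to zero with $\varsigma$.

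Fix $p=\hat x_0$ and $S=Y^\star(p)$. Then $|\nabla\Phi(p)|\le2\alpha$ and $V(z_0)=\Phi(p)+\alpha$. Define
$$e_t=x_t-p,\qquad d_t=\operatorname{dist}(y_t,S),\qquad\Gamma_t=\Gamma(p,y_t),\qquad N_t=|e_t|^2+d_t^2.$$
Applying (B.4) at a point of $S$ nearest to $y_t$ gives, almost everywhere,
$$\tfrac12\dot N_t\le\alpha(2|e_t|+|e_t|^2)-\Gamma_t+\tfrac\theta2d_t^2.$$
By (B.1) and Gronwall's inequality, $N_t\le C$ on $[0,3/\alpha]$. Choose a universal $C_1\ge\sup_t(2|e_t|+|e_t|^2)$. Then
$$D_t:=C_1\alpha-\tfrac12\dot N_t\ \ge\ \pi_t+\tfrac{1-\theta}2d_t^2,\qquad\text{where }\pi_t:=\Gamma_t-\tfrac12d_t^2\ge0,\tag{D.1}$$
and $\int_0^{3/\alpha}D\le C$.

Consequently, $[0,\varsigma/\alpha]$ contains an interval $I$ of length $5$ with
$$\int_ID\le C\alpha/\varsigma=C\varsigma/\Lambda.\tag{D.2}$$
On $I$, we have $N\le1+o(1)$, and $N$ varies by $o(1)$. Shift the clock so that $I=[-1,4]$.

**Step 1: $\int_0^3d_t^2\,dt=o(1)$.** If $\Lambda=(1-\theta)^{-1}$, this follows from (D.1) and (D.2). Suppose instead that $\Lambda=1+\omega^2$, and write $B(y)=\nabla_xg(p,y)$.

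We first bound the speed of $y$. Since $|B(y_t)|\le2\alpha+\omega d_t$, we have $|\dot x_t|\le C\sqrt\Lambda$ and $g(z_t)=\Phi(p)-\Gamma_t+O(\sqrt\Lambda)$. Some time in $[-1,0]$ has $\Gamma_t\le C$. Integrating $\frac d{dt}g(z_t)=|\dot y|^2-|\dot x|^2$ from that time gives
$$\int_0^4|\dot y|^2\le C\Lambda.\tag{D.3}$$

Fix $t\in[0,3]$ with $\pi_t\le1$; the other times have total measure $o(1)$. Follow the ascent flow of $g(p,\cdot)$ from $y_t$. Let $s\in S$ be its limit, and let $m$ be its point with gap $\Gamma_t/4$. The arc-length bound gives $|y_t-m|^2\le\Gamma_t/2$ and $|m-s|^2\le\Gamma_t/2$. With $\bar m=(y_t+s)/2$, the parallelogram law yields
$$|m-\bar m|^2\le\Gamma_t/2-d_t^2/4=\pi_t/2.$$

The map $B$ is nearly affine on the segment from $s$ to $y_t$. For a unit vector $v$ and $x=p+\alpha^{-1/2}v$, weak concavity gives
$$2g(x,\bar m)\ge g(x,y_t)+g(x,s)-\tfrac14|y_t-s|^2.$$
Expanding by (B.2), we obtain $\langle v,2B(\bar m)-B(y_t)-B(s)\rangle\ge-C\sqrt\alpha$. Since $v$ is arbitrary and $|B(s)|\le2\alpha$, it follows that $|2B(\bar m)-B(y_t)|\le C\sqrt\alpha$.

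Let $\lambda=\sqrt\varsigma/\Lambda$ and $b_t=\sqrt{\pi_t}+\int_t^{t+\lambda}|\dot y|$. For $u\in[t,t+\lambda]$, these estimates give
$$|(y_u-s)-2(y_u-m)|\le2b_t,\qquad|B(y_u)-2B(m)|\le C(\sqrt\alpha+\omega b_t).$$
Apply (B.3) with comparison point $m$, and then (B.2):
$$\begin{aligned}\frac d{du}\frac{|e_u|^2+|y_u-s|^2}2&\le-\langle e_u,B(y_u)\rangle+2[g(z_u)-g(x_u,m)]+|y_u-m|^2+2b_t|\dot y_u|+C\alpha\\&\le\langle e_u,B(y_u)-2B(m)\rangle-2\Gamma_u+\tfrac12\Gamma_t+|y_u-m|^2+2b_t|\dot y_u|+C\alpha\\&\le-\tfrac12d_t^2+C\bigl(\sqrt\alpha+b_t\sqrt\Lambda+b_t^2+b_t|\dot y_u|\bigr).\end{aligned}$$
The last line uses $2\Gamma_u\ge d_u^2\ge d_t^2-Cb_t$ and $|y_u-m|\le\sqrt{\Gamma_t/2}+b_t$.

The differentiated quantity is at most $N_t/2+\pi_t$ at $u=t$, and at least $N_{t+\lambda}/2$ at $u=t+\lambda$. Integrating in $u$ therefore gives
$$\frac\lambda2d_t^2\le\int_t^{t+\lambda}D+C\bigl(\lambda\sqrt\alpha+\lambda^2\Lambda+b_t^2\bigr).$$
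By (D.1)–(D.3), $\int_0^3b_t^2\,dt\le C(\varsigma/\Lambda+\lambda^2\Lambda)$. Integrating in $t$, we conclude that
$$\int_0^3d_t^2\,dt\le C\Bigl(\frac\varsigma{\lambda\Lambda}+\lambda\Lambda+\sqrt\alpha\Bigr)+o(1)=o(1).$$

**Step 2: both variables are almost at rest.** By Step 1, we can advance the origin of time by at most $1$ so that $d_0=o(1)$. By Step 1 and (D.1), $\int_0^2(d_t^2+\Gamma_t)\,dt=o(1)$.

Now let $s\in S$ be nearest to $y_0$, and put $X_t=|y_t-s|^2-d_t^2$. Inequality (B.4) gives $\dot X\le X+2D$, and $X_0=0$. Hence $\int_0^2|y_t-s|^2\,dt=o(1)$.

To control $x$, we use two times $t$ and $u$. By (B.2) and (B.3),
$$\partial_t|x_t-x_u|^2\le2g(x_u,y_t)-2g(z_t)+C\alpha,$$
$$\partial_u|y_t-y_u|^2\le2g(z_u)-2g(x_u,y_t)+|y_t-y_u|^2.$$
Also, (B.2) gives $\partial_t|e_t|^2=2\Phi(p)-2\Gamma_t-2g(z_t)+O(\alpha)$. Combining these relations cancels every value of $g$:
$$\partial_t\bigl(|x_t-x_u|^2-|e_t|^2\bigr)+\partial_u\bigl(|y_t-y_u|^2+|e_u|^2\bigr)\le2\Gamma_t+|y_t-y_u|^2+C\alpha.$$
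Integrating over the triangle $0\le u\le t\le2$ gives
$$\int_0^2|x_2-x_u|^2\,du\le\int_0^2\bigl(|e_0|^2+|e_2|^2-2|e_t|^2\bigr)dt+o(1)\le o(1).$$
The last bound holds because $|e_0|^2$ and $|e_2|^2$ are at most $N_t+o(1)=|e_t|^2+d_t^2+o(1)$. Thus
$$\int_0^2|z_t-(x_2,s)|^2\,dt=o(1).\tag{D.4}$$

**Step 3: the state is near the graph of $Y^\star$.** Let $p'$ minimize $\Phi+\frac12|\cdot-x_2|^2$, and set $G=\nabla\Phi(p')=x_2-p'$. The right side of (B.5) is nonnegative, so $(1-\alpha)|p'-p|\le|e_2|+2\alpha$. Hence $|G|$ and $d_H(S,Y^\star(p'))$ are at most $C$.

By (D.4), there are $t_1\in[0,\frac12]$ and $t_2\in[\frac32,2]$ with $z_{t_i}=(x_2,s)+o(1)$. The function $N'_t=|x_t-p'|^2+\operatorname{dist}(y_t,Y^\star(p'))^2$ therefore changes by $o(1)$ between them. On the other hand, (B.4) and (D.4) give
$$\tfrac12(N'_{t_2}-N'_{t_1})\le-\int_{t_1}^{t_2}\langle G,x_t-p'\rangle\,dt+C\alpha\le-|G|^2+o(1).$$
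So $|G|=o(1)$, and (B.5) gives $d_H(S,Y^\star(p'))=o(1)$. We conclude that
$$N'_{t_2}=o(1),\qquad|\nabla\Phi(p')|=o(1),\qquad|p'-p|\le1+o(1).$$

**Step 4: the state follows the outer gradient flow.** Restart the clock at $t_2$. The remaining time $\tau'$ lies in $[1/\alpha,3/\alpha]$. Let $\dot p_t=-\nabla\Phi(p_t)$ with $p_0=p'$. Put $G_t=e^{-\alpha t}|\nabla\Phi(p_t)|$, and let $v_t$ be the speed of $Y^\star(p_t)$ in Hausdorff distance. Applying (B.5) at nearby times gives, almost everywhere,
$$v_t^2\le-e^{2\alpha t}\tfrac d{dt}G_t^2.\tag{D.5}$$
In particular, $G_t$ is nonincreasing.

Weak convexity gives
$$\tfrac d{dt}\tfrac12|p_t-p|^2\le\Phi(p)-\Phi(p_t)+\tfrac\alpha2|p_t-p|^2\le2\alpha|p_t-p|+\alpha|p_t-p|^2.$$
Thus $|p_t-p|\le C$ for $t\le\tau'$. Multiply the first inequality by $e^{-\alpha t}$, integrate, and use that $\Phi(p_t)$ decreases. This gives the upper bound in
$$-C\alpha\le\Phi(p_t)-\Phi(p)\le\frac{\alpha|p'-p|^2}{2(1-e^{-\alpha t})};\tag{D.6}$$
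the lower bound is weak convexity again. Hence $\frac t2G_t^2\le\Phi(p_{t/2})-\Phi(p_t)\le C/t$, so $G_t\le\min\{G_0,C/t\}$.

By (D.5), $\int_a^bv\le C\sqrt{b-a}\,G_a$. Apply this on $[0,1/G_0]$ and on the subsequent dyadic intervals, all intersected with $[0,\tau']$. Summing gives $\int_0^{\tau'}v\le C\sqrt{G_0}=o(1)$.

Let $P_t^2=|x_t-p_t|^2+\operatorname{dist}(y_t,Y^\star(p_t))^2$. The motion of $p_t$ cancels the linear term in (B.4), leaving
$$\tfrac d{dt}\tfrac12P_t^2\le\alpha P_t^2+v_tP_t.$$
Since $P_0=o(1)$, we get $P_{\tau'}=o(1)$. So the final state is within $o(1)$ of a point $z'=(q,s')$ with $q=p_{\tau'}$ and $s'\in Y^\star(q)$.

We have $|\nabla\Phi(q)|\le C\alpha$, so $|q-\hat q|\le C$. Then (B.5) gives $\operatorname{dist}(s',Y^\star(\hat q))^2\le C\alpha$. Thus $R(z')\le C$ and $V(z')\le\Phi(q)+C\alpha^2$. By Lemma B.1, (D.6), and $1/(2-2/e)<0.8$, the final value of $V$ is at most $\Phi(p)+(0.8+o(1))\alpha$. Its initial value was $\Phi(p)+\alpha$. ∎

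### D.2 Proof of Lemma 6.2

Implicit constants here may depend on $\kappa,\alpha,\lambda,\theta$. The minimization over $p$ is strongly convex, so its value is continuously differentiable in $(z,s)$. Taking $p=x$ and using (B.1) bounds that value by
$$\Phi(x)-\tfrac12|s-y^\star(x)|^2+\tfrac\lambda2|y-s|^2.$$
Since $\lambda<1/2$, the maximizing points $s$ exist and are locally bounded. Also $U(z)\le\Phi(x)+\Gamma(z)$, which gives the initial bound.

For the lower bound, let $p$ minimize $\Phi+\frac\lambda2|x-\cdot|^2$, and take $s=y^\star(p)$. Then $p$ is stationary, and hence optimal, in the inner minimization. So $U\ge\Phi^*$.

Every optimal pair $(p,s)$ satisfies $\nabla g(p,s)=\lambda(z-(p,s))$. Write $d=|y-s|$. PŁ and (B.1) give $\Gamma(p,s)\le\lambda^2d^2/2$ and $|s-y^\star(p)|\le\lambda d$. By uniqueness, $\Gamma(p,y)\ge(1-\lambda)^2d^2/2$. Hence $g(p,y)-g(p,s)\le-(\frac12-\lambda)d^2$, and (B.4) becomes
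$$\langle F(z),z-(p,s)\rangle\ge(\lambda-\alpha)|x-p|^2+\Bigl(\frac{1-\theta}2-\lambda\Bigr)|y-s|^2.\tag{D.7}$$
This inequality, the optimality condition, and smoothness show that $|z-(p,s)|\asymp|F(z)|$.

We also have $R(z)\asymp|F(z)|$. Smoothness gives $|F|\lesssim R$. The reverse bound follows from
$$\alpha|x-\hat x|\le|\nabla\Phi(x)|\le(1+\omega)|F(z)|,\qquad\operatorname{dist}(y,Y^\star(\hat x))\le|\nabla_yg(\hat x,y)|.$$

By Danskin's theorem, $U$ is locally Lipschitz, and its derivative in a direction $v$ is the maximum of $\lambda\langle z-(p,s),v\rangle$ over optimal pairs. This proves (6.1). With (D.7), it also gives $-\frac d{dt}U(z_t)\gtrsim|F(z_t)|^2$. Since $F$ is $2\kappa$-Lipschitz, $|F(z_t)|\ge e^{-2\kappa t}|F(z_0)|$. Integrating proves (6.2). ∎

### D.3 Proof of Lemma 6.3

Constants here depend on $K,\tau$. We compare $n=\lceil\tau/h\rceil$ steps of SGDA with the flow from the same, arbitrary, starting point $z^0$. Let $R_0=R(z^0)$, and let $z^*=(\hat x^0,s)$ with $s\in Y^\star(\hat x^0)$ nearest to $y^0$. Then $|z^0-z^*|=R_0$ and $|F(z^*)|\le R_0$. Since $\omega^2\le\kappa$,
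$$|\nabla_xg(z)|^2+|g(z)-g(z^*)|\le C\kappa\bigl(R_0^2+|z-z^*|^2\bigr).\tag{D.8}$$
Since $g+\frac12|x|^2-\frac12|y|^2$ is convex-concave,
$$\langle F(z)-F(z'),z-z'\rangle\ge-|z-z'|^2.\tag{D.9}$$

**Energy bounds.** Write $z^{k+1}=z^k-h(F(z^k)+\epsilon_k)$ and $P_k=|F(z^k)|^2+\bar\sigma^2$. Let $\mathbb E_k$ denote expectation given $z^k$. In either update order, $|\mathbb E_k\epsilon_k|^2\le\omega^2h^2P_k\le hP_k$ and $\mathbb E_k|\epsilon_k|^2\le CP_k$. For small $h\kappa$, (D.9) and smoothness give
$$\mathbb E_k|z^{k+1}-z^*|^2\le(1+Ch)|z^k-z^*|^2+hR_0^2+Ch^2P_k,$$
$$\mathbb E_kg(z^{k+1})-g(z^k)\ge\tfrac h2P_k-h\bar\sigma^2-2h|\nabla_xg(z^k)|^2.$$
Let $a=\max_{k\le n}\mathbb E|z^k-z^*|^2$ and $b=h\sum_{k<n}\mathbb EP_k$. Summing and using (D.8), we get $a\le C(R_0^2+hb)$ and $b\le C(\kappa a+\bar\sigma^2)$. For small $h\kappa$, it follows that
$$a\le C(R_0^2+h\bar\sigma^2),\qquad b\le C(\kappa R_0^2+\bar\sigma^2).\tag{D.10}$$
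The same argument in continuous time gives $\int_0^{\tau+1}|\dot z|^2\le C\kappa R_0^2$.

**Distance to the flow.** Put $u_k=z^k-z_{kh}$ and $l_k=\int_{kh}^{(k+1)h}|\dot z|$. For $t\in[kh,(k+1)h]$, (D.9) gives
$$-\langle u_k,F(z^k)-F(z_t)\rangle\le|z^k-z_t|^2+l_k\bigl(|F(z^k)|+|\dot z_t|\bigr).$$
Hence $\mathbb E_k|u_{k+1}|^2\le(1+Ch)|u_k|^2+Cl_k^2+Ch^2P_k$. Since $\sum_kl_k^2\le h\int|\dot z|^2$, we obtain $\mathbb E|u_n|^2\le Ch(\kappa R_0^2+\bar\sigma^2)$.

**Descent.** Since $R$ is Lipschitz, $R(z_{nh})\le CR_0$. For small $h\kappa$, (6.1) and (6.2) now give
$$\mathbb EU(z^n)\le U(z^0)-\frac{R_0^2}{2K}+Ch\bar\sigma^2.$$
Sum this over $J=\lceil T/n\rceil$ consecutive blocks. Within a block, (D.10) gives $\mathbb ER(z^k)^2\le C(R_0^2+h\bar\sigma^2)$. Therefore
$$\sum_{k<T}\mathbb ER(z^k)^2\le C\min\{n,T\}(\Delta+Jh\bar\sigma^2)\le C(\Delta/h+Th\bar\sigma^2).$$
Multiply by $4\ell\alpha/T$ and substitute $h=\mu\eta$. ∎

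### D.4 Proof of Lemma 6.4

Here $\omega\le1/8$ and $\alpha\le\omega^2$. Define $U(z)=\min_s\{\Gamma(x,s)+\theta|y-s|^2\}$, so that $0\le U\le\Gamma$. At the current iterate, let $s$ be the minimizer, and write $\Gamma=\Gamma(x,y)$, $\Gamma_s=\Gamma(x,s)$, and $X=|\nabla_xg(x,y)|^2$.

Optimality gives $\theta|y-s|^2\le\Gamma-\Gamma_s$. PŁ at $s$ gives $\Gamma_s\le2\theta^2|y-s|^2$. So $\Gamma\le3\theta(\Gamma-\Gamma_s)$, and by (B.3),
$$2\theta\langle y-s,\nabla_yg(x,y)\rangle\le-\theta(\Gamma-\Gamma_s)\le-\Gamma/3.$$

Keep $s$ and $\hat x$ fixed for one step. We use $|\nabla_x\Gamma|\le\omega\sqrt{2\Gamma}$, $|\nabla_yg|^2\le2\kappa\Gamma$, and
$$\langle\nabla_xg(x,y),\hat x-x\rangle\le\Phi(\hat x)-\Phi(x)+\Gamma+\tfrac\alpha2|x-\hat x|^2\le\Gamma-\tfrac\alpha2|x-\hat x|^2.$$
In either update order, the values after the step satisfy
$$\begin{aligned}\mathbb EU^+&\le U-\tfrac h3\Gamma+h\omega\sqrt{2\Gamma X}+C\theta h^2(\kappa\Gamma+X+\bar\sigma^2),\\\mathbb E\Phi^+&\le\Phi-hX+h\omega\sqrt{2\Gamma X}+Ch^2(X+\bar\sigma^2),\\\mathbb EE^+&\le E-\alpha^2h|x-\hat x|^2+2\alpha h\Gamma+\alpha h^2(X+\bar\sigma^2).\end{aligned}$$
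We have $2\omega\sqrt{2\Gamma X}\le\Gamma/16+X/2$. For small $\theta\kappa h$, the expected decrease of $U+\Phi$ is thus at least $\frac h4(\Gamma+X)-C\theta h^2\bar\sigma^2$.

Consequently, $E+8\alpha(U+\Phi)$ decreases in expectation by at least $\alpha^2h|x-\hat x|^2-C\alpha\theta h^2\bar\sigma^2$. Its initial value exceeds its infimum by at most $C\Delta$. Sum over $T$ steps and multiply by $4\ell/(\alpha hT)$. ∎
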